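\documentclass[onecolumn, amsmath, amssymb, aps, nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{bm}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ar}[1]{\alpha_{\mathrm{r},#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Resolution limit at vanishing load in a solvable model of deep learning\\
with nested pairs of patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The patterns in a data set usually resemble each other at many scales at once.
A deep Hebbian network trained on correlated pairs, a solvable model with a single scale,
can tell the members of a pair apart at infinite depth provided that the load is small enough.
We ask whether this remains true for nested pairs: classes built by repeated duplication,
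where the $k$-th step flips one random set of units in all the new copies.
We prove the layer-wise recurrence equations of this model in the thermodynamic limit,
for inputs correlated with one class, and obtain the critical load of every level from one scalar function.
Let $\delta_k$, a non-increasing summable sequence, be the odds of a flip at level $k$.
If $\delta_k\geq\delta_{k-1}\delta_{k-2}$ for all large $k$, then the levels beyond a fixed one
are lost at every positive load, within a depth logarithmic in the inverse load.
If instead $\delta_k\leq\delta_{k-1}\delta_{k-2}/16$ from the first level on,
each level is resolved at some positive load.
Among the hierarchies with $\delta_{k+1}=\delta_k^\theta$, the resolution limit is unavoidable
exactly when $\theta$ does not exceed the golden ratio.
For $\delta_k=r^k$, the number of resolvable levels is zero at $r=1/2$
and is asymptotic to $(3/\pi^2)\ln^2 r$ as $r\to0$.
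\end{abstract}

\maketitle

\section{Introduction}

Similarity in empirical data comes in degrees.
Two images of an object may differ in pose, in lighting, or in a handful of pixels,
and these variations occur together.
Statistical mechanics has begun to account for such regularities through ensembles of structured data,
which replace independent inputs with manifolds or with small groups of correlated points
\cite{Chung,Goldt,Rotondo}.
The simplest of these ensembles have one scale of similarity.
To apply their predictions, one needs to know whether different scales can be studied one at a time.

The layered network of Domany, Meir, and Kinzel (DMK) \cite{DMK} is a convenient place to ask this.
It is a feed-forward network of binary units in which every training pattern is assigned
a random representation at each layer, and the weights are set by Hebb's rule.
For independent patterns it is solved by a two-dimensional recurrence \cite{MeirDomany,DKM},
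which can also be reached by probabilistic methods \cite{Bolle}.
Baroffio, Rotondo, and Gherardi \cite{BRG} trained it on pairs of patterns with overlap $\rho$
and found a resolution transition: below a critical load $\alpha_\mathrm{r}(\rho)$,
the output of an infinitely deep network can still indicate which member of the pair was presented.
This critical load is positive for every $\rho<1$.
In that model, therefore, any resolution can be obtained by making the network wide enough
relative to the number of pairs.

Hierarchies of correlated patterns have a long history in recurrent networks \cite{Parga,Gutfreund}.
The passage from the retrieval of examples to that of their common ancestor
was studied both there \cite{Fontanari,Toya} and in layered networks \cite{Dominguez}.
More recently, Callegaris and Kabashima \cite{Callegaris} derived a dynamical mean-field theory
for extensively many groups of correlated patterns, each of fixed size.
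For modern Hopfield networks, Cowsik and Sriram \cite{Cowsik} analyzed the stability of each level of a tree,
and Schimmenti and Ciarchi \cite{Schimmenti} described the bifurcations produced by infinitely many levels,
including the skipping of some of them.
In the last two works the competition is between memories in the same hierarchy.

Here we ask whether a small load still suffices to resolve a pair in the DMK model
when the pair belongs to a class with finer structure.
We iterate the construction of Ref.~\cite{BRG}, forming pairs of pairs, and so on.
The resulting ensemble has three useful features:
(i) each level consists of pairs distributed as in Ref.~\cite{BRG};
(ii) the patterns of a class do not interfere with each other;
(iii) the model can be solved rigorously for any number of levels.
Throughout, the thermodynamic limit is taken before the limit of infinite depth,
the input is correlated with one class, and resolution is measured by overlaps.

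The answer is no for a wide family of hierarchies, which includes all those with geometrically decreasing scales.
Their fine levels are lost at every positive load,
although at any fixed depth the network becomes error-free as the load goes to zero.
The cause is that details at the scale of the crosstalk noise amplify that noise,
so that it can only settle where few details have a comparable size.
Whether such places exist is a question about subset sums.
We show that a Fibonacci-type inequality between consecutive scales excludes them,
and that the reverse inequality, imposed at all levels with a constant margin, provides them.
In finite truncations of a hierarchy of the first kind, the critical load of a fine pair
is of the order of the product of the critical loads of all levels, each taken at its single-pair scale $\delta_k^2$.

\section{Solvable model of layer-wise processing of nested pairs}

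\subsection{Formulation of the model}

Each layer has $N$ units $S^l_i=\pm1$, which process an input $S^0$ according to
\begin{equation}\label{eq:law}
S_i^{l+1}=\sgn\Big[\sum_{j=1}^N W^l_{ij}S^l_j\Big],
\end{equation}
with $\sgn 0=1$.
The training set consists of $P$ classes.
The patterns of a class are labeled by an address $\omega\in\{-1,1\}^n$,
where the number of levels $n$ may be infinite.
Pattern $\omega$ of class $\mu$ has a prescribed representation $\xi^l_\mu(\omega)$ at each layer $l\geq0$.
The weights are given by Hebb's rule,
\begin{equation}\label{eq:hebb}
W^l_{ij}=\frac1N\sum_{\mu=1}^P\overline{\xi^{l+1}_{i\mu}(\omega)\,\xi^l_{j\mu}(\omega)},
\end{equation}
where the bar is the uniform average over $\omega$.
For finite $n$, using the sum instead of the average leaves Eq.~(\ref{eq:law}) unchanged.
The load is the number of classes per unit, $\alpha=\lim P/N>0$.

\subsection{Structured disorder}

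Fix structure parameters
\begin{equation}\label{eq:standing}
0<\rho_1\leq\rho_2\leq\cdots<1,\qquad \sum_k(1-\rho_k)<\infty .
\end{equation}
These conditions are assumed everywhere below.
A class starts from one uniformly random pattern $\zeta$.
At step $k$ we select each unit with probability $(1-\rho_k)/2$,
duplicate all the existing patterns, and flip the selected units in all the duplicates.
The construction is carried out independently for each class and each layer.
If $A^l_{i\mu}$ is the set of steps at which unit $i$ was selected, then
\begin{equation}
\xi^l_{i\mu}(\omega)=\zeta^l_{i\mu}\,\omega_{A^l_{i\mu}},\qquad \omega_A:=\prod_{k\in A}\omega_k .
\end{equation}
Let $\omega^{(k)}$ be the address $\omega$ with its $k$-th entry reversed.
The patterns at $\omega$ and $\omega^{(k)}$ form a pair with mean overlap $\rho_k$,
which we call a pair of level $k$.

It is convenient to describe level $k$ by the odds of a flip, or by their logarithm:
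\begin{equation}
\delta_k:=\frac{1-\rho_k}{1+\rho_k}=:e^{-a_k},\qquad
a(A):=\sum_{k\in A}a_k,\qquad \Lambda_k:=a_1+\cdots+a_k .
\end{equation}
From now on $A$ ranges over the finite sets of levels.
By Eq.~(\ref{eq:standing}), $A^l_{i\mu}$ is almost surely finite, and it equals $A$ with probability
\begin{equation}\label{eq:pA}
p_A=p\,e^{-a(A)},\qquad p:=p_\emptyset=\prod_k(1+\delta_k)^{-1}>0 .
\end{equation}
Each class thus divides the units into blocks labeled by $A$, with relative sizes $p_A$.

\subsection{Choice of order parameters}

Let $e^l_{i\mu A}$ be equal to $\zeta^l_{i\mu}$ if $A^l_{i\mu}=A$, and to zero otherwise.
Define the block overlaps
\begin{equation}
M^l_{\mu A}:=\frac1N\sum_i S^l_i\,e^l_{i\mu A}.
\end{equation}
The overlap of $S^l$ with $\xi^l_\mu(\omega)$ is $\sum_A M^l_{\mu A}\omega_A$.
Since the functions $\omega_A$ are orthonormal, Eqs.~(\ref{eq:law}) and (\ref{eq:hebb}) become
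\begin{equation}\label{eq:field}
S^{l+1}_i=\sgn\Big[\sum_{\mu}\sum_A e^{l+1}_{i\mu A}M^l_{\mu A}\Big].
\end{equation}
A class acts on a unit only through the block that contains it.
In particular, when the state is one of its patterns, the field of the class never has the wrong sign.

We consider inputs correlated with the first class only.
Precisely, $S^0$ and the layer-$0$ patterns of class $1$ are jointly independent of the rest of the disorder,
and each $M^0_{1A}$ converges in probability to a constant $m^0_A$.
We call such inputs admissible.
They satisfy $|m^0_A|\leq p_A$, with equality when the input is a training pattern of class $1$.

\subsection{Solution in the thermodynamic limit}

Let $f(y):=\erf(y/\sqrt2)$.
Starting from $m_A^0$ and $\Delta^0_A=\alpha p_A^2$, define
\begin{equation}\label{eq:rec}
m^{l+1}_A=p_A\,f\!\left(m^l_A/\sigma_l\right),\qquad
\Delta^{l+1}_A=p_A^2\left(\alpha+\chi_l^2\,\Delta^l_A\right),
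\end{equation}
where
\begin{equation}\label{eq:chi}
\sigma_l^2:=\sum_A\Delta^l_A,\qquad
\chi_l:=\sum_A\frac{p_A}{\sigma_l}\,f'\!\left(m^l_A/\sigma_l\right).
\end{equation}
Here $\sigma_l$ is the amplitude of the crosstalk noise, and $\chi_l$ is the susceptibility of the layer.

\begin{theorem}\label{thm:rec}
Fix $\alpha>0$, an admissible input, and a layer $l$.
As $N\to\infty$, one has $M^l_{1A}\to m^l_A$ and $p_A\sum_{\mu\geq2}(M^l_{\mu A})^2\to\Delta^l_A$
in probability, for each $A$.
The overlap of $S^l$ with $\xi^l_1(\omega)$ converges in probability, uniformly in $\omega$,
to $m^l(\omega):=\sum_A m^l_A\omega_A$.
\end{theorem}

The proof is in Appendix~\ref{app:rec}.
We measure the resolution of level $k$ by the contrast
$D^l_k:=\sup_\omega|m^l(\omega)-m^l(\omega^{(k)})|$, which satisfies
\begin{equation}\label{eq:contrast}
2\,|m^l_{\{k\}}|\leq D^l_k\leq2\sum_{A\ni k}|m^l_A| .
\end{equation}
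Level $k$ is \emph{resolved} at load $\alpha$ if, for some admissible input,
$D^l_k$ does not tend to zero as $l\to\infty$.
Its critical load $\ar{k}$ is the supremum of these loads, or zero if there are none.
The level is \emph{resolvable} if $\ar{k}>0$.
Similarly, the class is \emph{identified} if $m^l_\emptyset$ does not tend to zero for some admissible input.

\subsection{Special limits}\label{sec:limits}

For $n=0$ there is a single block, and Eq.~(\ref{eq:rec}) is the DMK recurrence.
For $n=1$, the substitutions
\begin{equation*}
m,\bar m=m_\emptyset\pm m_{\{1\}},\qquad
\Delta_\mathrm{d}=2\left(\frac{\Delta_\emptyset}{p_\emptyset}+\frac{\Delta_{\{1\}}}{p_{\{1\}}}\right),\qquad
\Delta_\mathrm{c}=2\rho_1\left(\frac{\Delta_\emptyset}{p_\emptyset}-\frac{\Delta_{\{1\}}}{p_{\{1\}}}\right)
\end{equation*}
give the four equations that Ref.~\cite{BRG} obtained by assuming Gaussian crosstalk.
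In that case $D_1=|m-\bar m|$.

Now take any $n\leq\infty$, present a training pattern, and let $\alpha\to0$ at fixed depth.
Then $\sigma_l\to0$ and $|m^l_A|\to p_A$.
This is clear for $l=0$.
If it holds at layer $l$, then $|m^l_A|/\sigma_l\to\infty$, so that $|m^{l+1}_A|\to p_A$.
Dominated convergence gives $\chi_l\sigma_l\to0$, and hence
$\sigma_{l+1}^2\leq\alpha+\chi_l^2\sigma_l^2\to0$.
A network of fixed depth therefore reproduces every training pattern with overlap $1$ in the limit of vanishing load.

\section{Results}

\subsection{Critical loads}\label{sec:loads}

The infinite-depth limit can be reduced to one variable.
We parameterize the noise amplitude as
\begin{equation}
s(x):=\sqrt{2/\pi}\;p\,e^{-x},\qquad x\in\mathbb R .
\end{equation}
If the noise is held at $s(x)$, the signal-to-noise ratio $y=|m_A|/s(x)$ of block $A$ evolves by
\begin{equation}
y\mapsto\tau I(y),\qquad \tau=e^{x-a(A)},\qquad I(y):=\int_0^y e^{-z^2/2}\,dz .
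\end{equation}
Let $Y(\tau)$ be the largest fixed point of this map.
It is positive exactly when $\tau>1$, that is, when $a(A)<x$.
At this fixed point the block contributes $\psi(\tau):=\tau e^{-Y(\tau)^2/2}$ to the susceptibility.
We define the gain
\begin{equation}\label{eq:G}
G(x):=p\sum_A\psi\big(e^{x-a(A)}\big).
\end{equation}
By Eq.~(\ref{eq:rec}), $G^2$ is the factor by which a layer multiplies the crosstalk $\Delta_\emptyset$ that it receives.
The load at which the noise $s(x)$ is stationary is
\begin{equation}\label{eq:alphahat}
\hat\alpha(x):=\frac2\pi\,e^{-2x}\left[\sum_A\frac1{e^{2a(A)}-G(x)^2}\right]^{-1}
\qquad\text{if } G(x)<1,
\end{equation}
and we set $\hat\alpha(x):=0$ if $G(x)\geq1$.

\begin{theorem}\label{thm:loads}
Fix $\alpha>0$. There is a largest $x$ with $\hat\alpha(x)\geq\alpha$; call it $x_\alpha$.
If the input is a training pattern, then $\sigma_l$ is non-decreasing in $l$, and
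\begin{equation*}
\sigma_l\to s(x_\alpha),\qquad |m^l_A|\to s(x_\alpha)\,Y\big(e^{x_\alpha-a(A)}\big).
\end{equation*}
For any other admissible input, at each layer, $\sigma_l$ is at least as large and every $|m_A^l|$ is at most as large.
\end{theorem}

The proof, in Appendix~\ref{app:conv}, rests on a monotonicity property of the recurrence.
By Eq.~(\ref{eq:contrast}) and dominated convergence, level $k$ is resolved if and only if $x_\alpha>a_k$.
Therefore
\begin{equation}\label{eq:criterion}
\ar{k}=\sup_{x>a_k}\hat\alpha(x),
\qquad\text{and}\qquad
\ar{k}>0\iff G(x)<1\ \text{for some } x>a_k .
\end{equation}
The same formulas, with $0$ in place of $a_k$, describe identification.

We will use the following properties of $\psi$:
\begin{equation}\label{eq:psi}
\psi(\tau)=\tau\quad(\tau\leq1),\qquad\quad
3-2\tau\leq\psi(\tau)\leq\tau^{-2}\quad(\tau\geq1).
\end{equation}
For $\tau>1$, write $\tau=y/I(y)$ with $y=Y(\tau)$.
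Jensen's inequality gives $I(y)\geq ye^{-y^2/6}$, that is, $e^{-y^2/2}\leq\tau^{-3}$, which is the upper bound.
The lower bound is equivalent to $y(2+e^{-y^2/2})-3I(y)\geq0$.
This function vanishes at $y=0$, and its derivative $2-(2+y^2)e^{-y^2/2}$ is non-negative.
Moreover, $Y(\tau)/\tau\to\sqrt{\pi/2}$ as $\tau\to\infty$, so $\psi$ decays faster than any power.

In particular, for every $w>0$,
\begin{equation}\label{eq:Gbounds}
p\,e^{-w}\,\#\{A: x\leq a(A)\leq x+w\}\;\leq\;G(x)\;\leq\;p\sum_Ae^{-|x-a(A)|}.
\end{equation}
Every block whose size is comparable to the noise adds a term of order one to the gain, however small the block is.
The reason is that its units are few, in proportion to $\sigma$, but each has a susceptibility of order $1/\sigma$.
The noise can settle only where the subset sums $a(A)$ are sparse.

\subsection{The resolution limit}

\begin{theorem}\label{thm:main}
Let $n=\infty$.

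\textup{(a)} Suppose that
\begin{equation}\label{eq:fib}
\delta_k\geq\delta_{k-1}\delta_{k-2}\qquad\text{for all sufficiently large }k .
\end{equation}
Then there is $k_0$, depending only on the structure parameters, such that no level $k>k_0$ is resolvable.
More precisely, for all $k>k_0$, all $\alpha>0$, all $l$, and all admissible inputs,
\begin{equation}\label{eq:decay}
D^l_k\leq(1-\rho_k)\,2^{-l}\max\{1,\alpha^{-1/2}\}.
\end{equation}

\textup{(b)} Suppose that $\delta_k\leq\delta_{k-1}\delta_{k-2}/16$ for all $k\geq1$,
where $\delta_0=\delta_{-1}=1$. Then every level is resolvable.
\end{theorem}

In case (a), comparison with Sec.~\ref{sec:limits} shows that the limits $\alpha\to0$ and $l\to\infty$ do not commute.
Condition (\ref{eq:fib}) reads $a_k\leq a_{k-1}+a_{k-2}$.
We first show that it makes the subset sums crowd everywhere.

\begin{lemma}\label{lem:count}
Under condition (\ref{eq:fib}) there is $w>0$ with the following property.
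For every $J$ there is $d$ such that, whenever $d\leq x\leq\Lambda_k-d$,
at least $J$ sets $A\subseteq\{1,\dots,k\}$ satisfy $x\leq a(A)\leq x+w$.
\end{lemma}

\begin{proof}
Discarding finitely many initial levels lowers the count and changes $\Lambda_k$ by a constant.
We may therefore assume that $a_k\leq a_{k-1}+a_{k-2}$ for all $k\geq3$.
Put $w=a_2$ and $R_k=\Lambda_k+w$ for $k\geq0$.
Since $R_0=a_2$ and $R_k=R_{k-1}+a_k$, induction gives
\begin{equation}\label{eq:R}
R_k\geq a_{k+2}.
\end{equation}
Let $\mathcal N_k(z)$ be the number of sets $A\subseteq\{1,\dots,k\}$ with $a(A)\leq z\leq a(A)+w$.
The count in the lemma is $\mathcal N_k(x+w)$.
It is non-decreasing in $k$.
Taking complements, and splitting according to whether $k\in A$, gives respectively
\begin{equation}\label{eq:Nrec}
\mathcal N_k(z)=\mathcal N_k(R_k-z),\qquad
\mathcal N_k(z)=\mathcal N_{k-1}(z)+\mathcal N_{k-1}(z-a_k).
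\end{equation}
Because $a_k\leq R_{k-1}$, the second identity shows inductively that $\mathcal N_k\geq1$ on $[0,R_k]$.
(This is the usual argument for complete sequences \cite{Brown}.)

Consider the non-decreasing function
\begin{equation*}
\nu(d):=\min\{\mathcal N_k(z):\ k\geq0,\ d\leq z\leq R_k-d\}.
\end{equation*}
We claim that, for $j\geq2$,
\begin{equation}\label{eq:nu}
\nu(R_j)\geq1+\nu(a_{j-1}/2).
\end{equation}
Both arguments diverge with $j$, so the claim rules out a finite limit for $\nu$ and proves the lemma.

Take $k$ and $z$ with $R_j\leq z\leq R_k-R_j$. Then $k>j$, and by symmetry we may assume $z\leq R_k/2$.
Let $i\leq k$ be the largest index with $a_i\leq z$, so that $i\geq j$.
If $i<k$, then $z<a_{i+1}\leq R_{i-1}$. If $i=k$, then $z\leq R_i/2\leq R_{i-1}$.
In both cases $a_i\leq z\leq R_i-a_i$, so $z':=\min\{z,R_i-z\}$ lies in $[a_i,R_i/2]$.
By Eq.~(\ref{eq:Nrec}),
\begin{equation*}
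\mathcal N_k(z)\geq\mathcal N_i(z')=\mathcal N_{i-1}(z')+\mathcal N_{i-1}(z'-a_i)\geq\mathcal N_{i-1}(z')+1 .
\end{equation*}
Finally, $z'\geq a_{j-1}/2$, and Eq.~(\ref{eq:R}) gives
\begin{equation*}
R_{i-1}-z'\geq\tfrac12(R_{i-1}-a_i)=\tfrac12(R_{i-2}+a_{i-1}-a_i)\geq\tfrac12a_{j-1}.
\end{equation*}
Thus $\mathcal N_{i-1}(z')\geq\nu(a_{j-1}/2)$, which proves Eq.~(\ref{eq:nu}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $\sigma_l=s(x)$, and write $\tau_A=e^{x-a(A)}$.
Since $|m^l_A|\leq p_A$, Eq.~(\ref{eq:chi}) gives
\begin{equation*}
\chi_l\geq\sum_A\tau_A\,e^{-\pi\tau_A^2/4}\geq e^{-w-1}\,\#\{A:x\leq a(A)\leq x+w\}.
\end{equation*}
By Lemma~\ref{lem:count}, the right-hand side diverges as $x\to\infty$.
We can thus choose $x_0$, independent of $\alpha$, such that $s(x_0)\leq p/2$
and such that $p\chi_l\geq2$ whenever $\sigma_l\leq s(x_0)$.
At each such layer, Eq.~(\ref{eq:rec}) gives $\Delta^{l+1}_\emptyset\geq4\Delta^l_\emptyset$.

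Present a training pattern, and let $l_0$ be the first layer with $\sigma_l>s(x_0)$.
Since $\Delta_\emptyset^0=\alpha p^2$, this layer exists, and either $l_0=0$ or $4^{l_0-1}\alpha p^2\leq p^2/4$.
Hence $2^{l_0}\leq\max\{1,\alpha^{-1/2}\}$.
By Theorem~\ref{thm:loads}, $\sigma_l>s(x_0)$ holds for all $l\geq l_0$ and for all admissible inputs.

Choose $k_0$ so that $a_k\geq x_0+\ln2$ for $k>k_0$.
For such $k$, for $A\ni k$ and $l\geq l_0$, the inequality $|f(y)|\leq\sqrt{2/\pi}\,|y|$ gives
\begin{equation*}
|m^{l+1}_A|\leq e^{x_0-a(A)}|m^l_A|\leq\tfrac12|m^l_A| .
\end{equation*}
It follows that $|m^l_A|\leq2^{l_0-l}p_A$ for every $l$.
Equation~(\ref{eq:decay}) now follows from Eq.~(\ref{eq:contrast}) and $2\sum_{A\ni k}p_A=1-\rho_k$.

(b) We show that the sums over alternate levels are isolated.
Put
\begin{equation*}
g_j:=a_j-(a_{j-1}+a_{j-3}+\cdots),
\end{equation*}
where only positive indices appear, and $g_0=g_{-1}=0$.
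The hypothesis says that $g_j-g_{j-2}=a_j-a_{j-1}-a_{j-2}\geq\ln16$.
Therefore $e^{-g_j}\leq16^{-\lceil j/2\rceil}$.

Fix $k$ and let $B=\{k,k-2,k-4,\dots\}$, again with positive elements only.
For $A\neq B$, let $j$ be the largest level that belongs to exactly one of $A$ and $B$.
There are $2^{j-1}$ sets $A$ with a given $j$.
If $j\in A$, then
\begin{equation*}
a(A)-a(B)\geq a_j-a\big(\{1,\dots,j-1\}\cap B\big).
\end{equation*}
If $j\in B$, then
\begin{equation*}
a(B)-a(A)\geq a_j-a\big(\{1,\dots,j-1\}\setminus B\big).
\end{equation*}
In each case the subtracted set contains no two consecutive levels.
As the $a_i$ are non-decreasing, we get $|a(A)-a(B)|\geq g_j$.
At $x=a(B)+\ln2>a_k$, the upper bound in Eq.~(\ref{eq:Gbounds}) yields
\begin{equation*}
G(x)\leq p\Big[\frac12+2\sum_{j\geq1}2^{j-1}\,16^{-\lceil j/2\rceil}\Big]=p<1 .
\end{equation*}
By Eq.~(\ref{eq:criterion}), level $k$ is resolvable.
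\end{proof}

\subsection{Separation of scales and the golden ratio}

Condition (\ref{eq:fib}) holds for summable power laws and for geometric sequences of any ratio.
To escape it, we turn to scales that decrease doubly exponentially.

\begin{corollary}\label{cor:golden}
Let $n=\infty$ and $\theta>1$, and suppose that $\delta_{k+1}=\delta_k^\theta$ for all large $k$.
Let $\varphi=(1+\sqrt5)/2$.

\textup{(i)} If $\theta\leq\varphi$, only finitely many levels are resolvable.

\textup{(ii)} If $\theta>2$, all levels are resolvable.

\textup{(iii)} For each $\theta\in(\varphi,2]$ both behaviors occur, in hierarchies that differ by finitely many levels.
\end{corollary}

The golden ratio has the same origin here as in expansions in a non-integer base $\theta$ with digits $0$ and $1$.
Below $\varphi$, every number in the interior of the representable interval has a continuum of expansions
\cite{EJK}, with exponentially many prefixes \cite{FengSidorov}.
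Above $\varphi$, the alternating string is the only expansion of its value \cite{Glendinning}.
These facts suggested the branching argument of Lemma~\ref{lem:count} and the choice of $B$ above.

\begin{proof}
(i) For large $k$ one has $a_{k-1}+a_{k-2}=a_k(\theta+1)/\theta^2\geq a_k$,
so Theorem~\ref{thm:main}(a) applies.

(ii) The quantity $g=(a_{k+1}-\Lambda_k)/2$ diverges with $k$.
Take $x=\Lambda_k+g$ in the upper bound of Eq.~(\ref{eq:Gbounds}).
The subsets of $\{1,\dots,k\}$ contribute $e^{-g}p\prod_{j\leq k}(1+\delta_j)\leq e^{-g}$.
For large $k$, the other sets contribute at most $e^x\sum_{j>k}\delta_j\leq2e^{-g}$.
So $G(x)<1$ at arbitrarily large $x$.

(iii) Let $a_k=a\theta^{k-1}$, with $a(\theta^2-\theta-1)\geq\ln16$.
Since $0<\theta^2-\theta-1\leq\theta-1\leq1$, the hypothesis of Theorem~\ref{thm:main}(b) holds,
and all levels are resolvable.

For the same sequence, $\theta\leq2$ implies $a_{k+1}\leq\Lambda_k+a$.
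As in the proof of Lemma~\ref{lem:count}, every interval $[x,x+a]$ with $x\geq0$ then contains a subset sum.
Thus $G(x)\geq G_0:=pe^{-a}$ for $x\geq0$.
By Eqs.~(\ref{eq:pA}) and (\ref{eq:G}), inserting one more level with parameter $a$ replaces $G(x)$ by
\begin{equation*}
\frac{G(x)+G(x-a)}{1+e^{-a}}.
\end{equation*}
After $J$ insertions the gain is at least $[2/(1+e^{-a})]^JG_0$ for all $x\geq Ja$.
For large $J$ this exceeds $1$, and only finitely many levels are resolvable.
\end{proof}

\subsection{Finite hierarchies}

With finitely many levels, every critical load is positive.
The resolution limit appears instead in their dependence on $n$.

\begin{theorem}\label{thm:finite}
Take an infinite sequence of structure parameters satisfying condition (\ref{eq:fib}),
and train the network on its first $n$ levels.
There are positive constants $k_1$, $C_1$, $C_2$, independent of $n$ and $k$, such that
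\begin{equation}\label{eq:product}
C_1\prod_{j=1}^n\delta_j^2\;\leq\;\ar{k}\;\leq\;C_2\prod_{j=1}^n\delta_j^2
\qquad\text{for } k_1<k\leq n .
\end{equation}
\end{theorem}

\begin{proof}
For every $n$, the weight $p$ is at least its value $p_\infty>0$ for the infinite sequence.
For the lower bound, take $x=\Lambda_n+\ln2>a_k$.
All the arguments of $\psi$ in Eq.~(\ref{eq:G}) are then at least $2$, where $\psi(\tau)\leq1/(2\tau)$.
Summing over the complements of the sets $A$, we find
$G(x)\leq\frac p4\sum_Ae^{a(A)-\Lambda_n}=\frac14$.
The sum in Eq.~(\ref{eq:alphahat}) is therefore at most
$\frac{16}{15}\sum_Ae^{-2a(A)}\leq\frac{16}{15p}$, and
\begin{equation}\label{eq:lower}
\ar{k}\geq\hat\alpha(x)\geq\frac{15\,p}{32\pi}\,e^{-2\Lambda_n}.
\end{equation}

For the upper bound, apply Lemma~\ref{lem:count} with $J\geq e^w/p_\infty$.
By Eq.~(\ref{eq:Gbounds}), $G\geq1$ on $[d,\Lambda_n-d]$, with $d$ independent of $n$.
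Choose $k_1$ so that $a_k\geq d$ for $k>k_1$.
Then only the values $x>\Lambda_n-d$ contribute to the supremum in Eq.~(\ref{eq:criterion}).
Keeping just the term $A=\emptyset$ in Eq.~(\ref{eq:alphahat}) gives $\hat\alpha(x)\leq\frac2\pi e^{-2x}$.
Hence $\ar{k}\leq\frac2\pi e^{2d}e^{-2\Lambda_n}$.
\end{proof}

Equation~(\ref{eq:lower}) and the bound $\hat\alpha(x)\leq\frac2\pi e^{-2x}$ hold for any finite hierarchy.
For $n=1$ they show that an isolated pair has $\delta^2/14\leq\alpha_\mathrm{r}\leq2\delta^2/\pi$.
If scales could be treated separately, one would expect $\ar{k}$ to be of order $\delta_k^2$.
Instead, each level contributes its own factor to Eq.~(\ref{eq:product}), including the levels much finer than $k$.
For $\delta_k=r^k$ the critical load is of order $r^{n(n+1)}$ rather than $r^{2k}$.
Across a range of loads of bounded ratio, the network goes from resolving all $n$ levels to resolving at most $k_1$.

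\subsection{Self-similar hierarchies}

For geometric scales, the multiplicities of the subset sums are partition numbers.
This allows us to locate the resolution limit.

\begin{theorem}\label{thm:geometric}
Let $n=\infty$ and $\delta_k=r^k$, with $0<r<1$.
The number $k_*(r)$ of resolvable levels is finite, and
\begin{equation}
k_*(r)\sim\frac3{\pi^2}\ln^2r\qquad\text{as } r\to0 .
\end{equation}
For $r=1/2$, the class is identified at small loads, but $k_*=0$.
\end{theorem}

The case $r=1/2$ has overlaps $\rho_k=\frac13,\frac35,\frac79,\dots$.
Even the first-level pairs, whose members differ on a third of the units, are not resolved at any positive load.

\begin{proof}
Finiteness follows from Theorem~\ref{thm:main}(a).
Put $\lambda=\ln(1/r)$, so that $a_k=k\lambda$.
Let $Q(j)$ be the number of partitions of $j$ into distinct parts. Then
\begin{equation}\label{eq:GQ}
G(x)=p\sum_{j\geq0}Q(j)\,\psi\big(e^{x-j\lambda}\big),\qquad
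\frac1p=\sum_{j\geq0}Q(j)r^j=\prod_{k\geq1}(1+r^k).
\end{equation}
The sequence $Q$ is non-decreasing, as one sees by enlarging the largest part.
We use the classical asymptotics $\ln Q(j)\sim\kappa\sqrt j$, with $\kappa=\pi/\sqrt3$ \cite{HardyRamanujan}.
We also use $Q(j)\leq e^{\kappa\sqrt j}$, which follows by optimizing over $t>0$ in
$Q(j)e^{-tj}\leq\prod_k(1+e^{-tk})\leq e^{\pi^2/(12t)}$.

If level $k$ is resolvable, then $G(x)<1$ for some $x>k\lambda$.
The term $j=\lceil x/\lambda\rceil$ of Eq.~(\ref{eq:GQ}) shows that $p\,r\,Q(k)<1$.
Since $p\to1$ as $r\to0$, this gives $k_*\leq(1+o(1))\lambda^2/\kappa^2$.

Conversely, fix $\varepsilon\in(0,1)$ and set
\begin{equation*}
k=\lfloor(1-\varepsilon)^2\lambda^2/\kappa^2\rfloor,\qquad x=(k+\varepsilon/2)\lambda .
\end{equation*}
Then $Q(j)\leq r^{\varepsilon-1}$ for $j\leq k$, and $Q(k+i)\leq r^{\varepsilon-1}e^{\kappa i}$ for $i\geq1$.
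For the terms $j\leq k$ we use $\psi(\tau)\leq C_\varepsilon\tau^{-2/\varepsilon}$,
and for the others $\psi(\tau)=\tau$. This gives
\begin{equation*}
G(x)\leq r^{\varepsilon-1}\Big[C_\varepsilon\sum_{i\geq0}r^{1+2i/\varepsilon}
+\sum_{i\geq1}e^{\kappa i}r^{i-\varepsilon/2}\Big]=O(r^{\varepsilon/2}).
\end{equation*}
For small $r$, the first $k$ levels are therefore resolvable.
As $\varepsilon$ is arbitrary, the asymptotic formula follows.

Now let $r=1/2$. The product in Eq.~(\ref{eq:GQ}) is less than $e$,
and the product of its first six factors exceeds $7/3$. So $1/3<p<3/7$.
Recall that $Q(0)=Q(1)=Q(2)=1$.
For $\lambda\leq x\leq2\lambda$, put $\tau=e^{x-\lambda}\in[1,2]$.
By Eq.~(\ref{eq:psi}), the term $j=1$ and the terms $j\geq2$ give
\begin{equation*}
G(x)\geq p\,(3-2\tau)+(2-3p)\,\tau .
\end{equation*}
This bound is linear in $\tau$, and its values at the endpoints are $2-2p>1$ and $4-7p>1$.
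For $(j-1)\lambda\leq x\leq j\lambda$ with $j\geq3$, monotonicity of $Q$ gives
\begin{equation*}
G(x)\geq p\sum_{i\geq0}Q(j+i)\,2^{-i-1}\geq p\sum_{i\geq0}Q(3+i)\,2^{-i-1}=4-7p>1 .
\end{equation*}
Thus $G>1$ for all $x\geq a_1$, and no level is resolvable.
Finally, for $0\leq x\leq\lambda$ one has $G(x)\leq pe^{-2x}+(1-p)e^x$.
This bound equals $1$ at $x=0$, where its slope is $1-3p<0$.
Hence $G(x)<1$ for small positive $x$, and the class is identified at small loads.
\end{proof}

\section{Discussion}

In the model studied here, the overlap of two patterns and the load do not determine
whether a deep network can tell them apart.
The answer also depends on the other variations present in their class, even those that involve very few units.
A small load makes the initial crosstalk small.
Under condition (\ref{eq:fib}), however, there are always enough blocks at the scale of the noise to amplify it,
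and it grows until it reaches a scale that does not depend on the load.
The size of the classes is not the explanation.
The hierarchies in the two parts of Theorem~\ref{thm:main} have the same set of addresses,
and in both the initial variance $\alpha\sum_Ap_A^2$ is smaller than for classes made of a single pattern.

The scope of these statements is set by the assumptions of the model.
They concern sign units, Hebb's rule, and independent representations at different layers.
They use the fact that all the copies made at one step are flipped on the same units,
which is not the case in the usual tree ensembles \cite{Parga}.
They describe the overlaps with the stored representations, with $N\to\infty$ taken first,
and they do not exclude that a decoder with access to all the weights could extract more from the output.
The two conditions in Theorem~\ref{thm:main} are not exhaustive.
For the remaining sequences Eq.~(\ref{eq:criterion}) is still exact,
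but Corollary~\ref{cor:golden}(iii) shows that no criterion based only on the tail of the sequence can decide all cases.

Two extensions seem worth pursuing.
One is to find how the depth at which fine levels are lost depends on $N$ when $P$ is subextensive.
The other is the recurrent network.
There the crosstalk also splits over the eigenmodes of the class covariance,
and each mode is amplified through the susceptibility \cite{Toya,Callegaris}.
This suggests a similar resolution limit, but the feedback terms are not covered by our proofs.

\appendix

\section{Derivation of the recurrence equations}\label{app:rec}

We prove Theorem~\ref{thm:rec}.
The decomposition into signal and noise is the standard one \cite{DKM,Bolle,BRG}.
We control its error terms with Bessel's inequality.

Write $\bm M_A=(M_{\mu A})_{\mu\geq2}$, and drop the layer index.
We show by induction on the layer that, for each $A$,
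\begin{equation}\label{eq:hyp}
M_{1A}\to m_A,\qquad p_A\|\bm M_A\|^2\to\Delta_A,\qquad \max_{\mu\geq2}|M_{\mu A}|\to0
\end{equation}
in probability, and that the disorder average obeys
\begin{equation}\label{eq:tail}
\big\langle\|\bm M_A\|^2\big\rangle\leq p_A(1+P/N).
\end{equation}
The latter bound controls the tail of the sum over $A$, so that also
\begin{equation}\label{eq:var}
\sum_Ap_A\|\bm M_A\|^2\to\sigma^2
\end{equation}
in probability.
In the same way, $\langle|M_{1A}|\rangle\leq p_A$ gives $\sum_A|M_{1A}-m_A|\to0$ in probability,
which implies the last assertion of the theorem.

Assume Eqs.~(\ref{eq:hyp}) and (\ref{eq:tail}) at one layer, and mark the overlaps at the next layer with a prime.
Every subsequence has a further subsequence along which the countably many limits (\ref{eq:hyp}) and (\ref{eq:var})
hold almost surely.
We may thus condition on the earlier layers and treat the $M_{\mu A}$ as deterministic arrays with these limits.
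Let $\E$ be the average over the new layer, whose units are now independent and identically distributed.
For one unit, put
\begin{equation*}
h_\mu=\sum_Ae_{\mu A}M_{\mu A},\qquad h=\sum_\mu h_\mu,\qquad
u_{\mu A}=\E[e_{\mu A}\sgn h]=\E M'_{\mu A}.
\end{equation*}
The variables $e_{\mu A}/\sqrt{p_A}$ are orthonormal.
For any bounded function $g$, Bessel's inequality therefore reads
\begin{equation}\label{eq:bessel}
\sum_\mu\big(\E[e_{\mu A}\,g(h)]\big)^2\leq p_A\,\E\,g(h)^2 .
\end{equation}
In particular, $\bm u_A=(u_{\mu A})_{\mu\geq2}$ has $\|\bm u_A\|^2\leq p_A$.

\emph{Fluctuations.}
The vector $\bm Z=\bm M'_A-\bm u_A$ is the mean of $N$ independent centered vectors with entries bounded by $2$.
Since $(\sgn h)^2=1$, their covariance is $\Gamma=p_A\mathbf 1-\bm u_A\bm u_A^{\mathsf T}$,
whose eigenvalues lie in $[0,1]$. Therefore
\begin{equation*}
\E\|\bm Z\|^2=\frac{\tr\Gamma}N\to\alpha p_A,\qquad
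\operatorname{Var}\|\bm Z\|^2\leq\frac{2\tr\Gamma^2}{N^2}+\frac{16P^2}{N^3}\to0,\qquad
\E(\bm u_A\cdot\bm Z)^2\leq\frac1N .
\end{equation*}
This proves Eq.~(\ref{eq:tail}) at the new layer, and shows that
\begin{equation}\label{eq:fluct}
\|\bm M'_A\|^2-\|\bm u_A\|^2\to\alpha p_A
\end{equation}
in probability.
By Hoeffding's inequality, $\max_{\mu\geq1}|M'_{\mu A}-u_{\mu A}|$ exceeds $t>0$
with probability at most $2Pe^{-Nt^2/2}$, so it tends to zero in probability.
For $\mu\geq2$, the same estimates hold at the input layer with $\bm u_A=0$,
because $S^0$ is independent of those classes.
This starts the induction, with $\Delta^0_A=\alpha p_A^2$.

\emph{Means.}
The $h_\mu$ with $\mu\geq2$ are independent and symmetric, and their total variance tends to $\sigma^2>0$.
They satisfy Lindeberg's condition: for each $t>0$,
\begin{equation*}
\sum_Ap_A\sum_{\mu\geq2:\ |M_{\mu A}|>t}M_{\mu A}^2\to0 .
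\end{equation*}
Indeed, each term of the outer sum is eventually zero,
and Eqs.~(\ref{eq:hyp}) and (\ref{eq:var}) make its tail uniformly small.
Hence $\sum_{\mu\geq2}h_\mu$ converges in law to a centered Gaussian of variance $\sigma^2$,
and $\max_{\mu\geq2}\E|h_\mu|\to0$.
It follows that $u_{1A}\to p_Af(m_A/\sigma)$, which gives the first recurrence.
It also follows that $h$ converges in law to a mixture $H$ of Gaussians of variance $\sigma^2$,
centered at $\pm m_A$ with weights $p_A/2$.
The density of $H$ is bounded and continuous, and its value at the origin is $\chi/2$.

Let $g(h)=\tanh(h/\varepsilon)$, with $\varepsilon>0$ fixed.
Since $h-h_\mu$ is independent of class $\mu$, Taylor's formula gives
\begin{equation*}
\E[e_{\mu A}\,g(h)]
=\frac{p_A}2\,\E\big[g(h-h_\mu+M_{\mu A})-g(h-h_\mu-M_{\mu A})\big]
=p_AM_{\mu A}\big[\E g'(H)+o(1)\big],
\end{equation*}
uniformly in $\mu\geq2$.
Applying Eq.~(\ref{eq:bessel}) to $\sgn-\,g$, we obtain
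\begin{equation*}
\limsup_{N\to\infty}\big\|\bm u_A-p_A\,\E g'(H)\,\bm M_A\big\|^2\leq p_A\,\E\big[\sgn H-g(H)\big]^2 .
\end{equation*}
As $\varepsilon\to0$, the right-hand side vanishes and $\E g'(H)\to\chi$.
Since $\|\bm M_A\|$ is bounded, $\|\bm u_A-p_A\chi\bm M_A\|\to0$.
This propagates the third limit in Eq.~(\ref{eq:hyp}).
Together with Eq.~(\ref{eq:fluct}), it gives
$p_A\|\bm M'_A\|^2\to p_A^2(\alpha+\chi^2\Delta_A)$, and the induction is complete.

\section{Convergence at infinite depth}\label{app:conv}

We prove Theorem~\ref{thm:loads}.
With $c_l:=\chi_l^2\sigma_l^2$, the recurrence for the noise is
\begin{equation}\label{eq:driven}
\Delta^0_A=\alpha p_A^2,\qquad
\Delta^{l+1}_A=p_A^2\left(\alpha+c_l\,\Delta^l_A/\sigma_l^2\right),\qquad
\sigma_l^2=\sum_A\Delta^l_A .
\end{equation}
We first treat the $c_l\geq0$ as free parameters, and write $\sigma_l=\Sigma_l(c_0,\dots,c_{l-1})$.

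\begin{lemma}\label{lem:mono}
\textup{(i)} $\Sigma_l$ is non-decreasing in each argument.

\textup{(ii)} If $c_0\leq\dots\leq c_l$, then $\sigma_{l+1}\geq\sigma_l$.

\textup{(iii)} If $c_l$ is non-decreasing with a finite limit $c$,
then $\sigma_l$ converges to the unique positive solution $\sigma=\bar\sigma(c)$ of
\begin{equation}\label{eq:sigmabar}
\sigma^2>cp^2,\qquad \alpha\sum_A\frac{p_A^2}{\sigma^2-cp_A^2}=1 .
\end{equation}
\end{lemma}

\begin{proof}
(i) By continuity we may take all $c_l>0$.
We decompose the noise according to the number of layers it has crossed,
and compare these age distributions through their hazard rates, a standard device \cite{Shaked}.
Let $\gamma_j=\sum_Ap_A^{2j}$ and $b_j=\gamma_{j+1}/\gamma_j$.
By the Cauchy--Schwarz inequality, $b_j$ is non-decreasing.
Equation~(\ref{eq:driven}) gives
\begin{equation*}
\frac{\Delta^l_A}{\sigma_l^2}=\sum_{j=1}^{l+1}v^l_j\,\frac{p_A^{2j}}{\gamma_j},\qquad
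v^{l}_1=\frac{\alpha\gamma_1}{\sigma_{l}^2},\qquad
v^{l+1}_{j+1}=\frac{c_l\,b_j\,v^l_j}{\sigma_{l+1}^2},
\end{equation*}
where $v^l$ is a probability vector with positive entries. Define
\begin{equation*}
\eta^l_j=\frac{v^l_j}{\sum_{i\geq j}v^l_i},\qquad
\bar b^l_j=\frac{\sum_{i\geq j}b_iv^l_i}{\sum_{i\geq j}v^l_i}.
\end{equation*}
Then $\bar b^l_{l+1}=b_{l+1}$ and $\bar b^l_j=\eta^l_jb_j+(1-\eta^l_j)\bar b^l_{j+1}$,
with $\bar b^l_{j+1}\geq b_j$.
By downward induction on $j$, each $\bar b^l_j$ is a non-increasing function of the vector $\eta^l$.
The hazard rates at the next layer are
\begin{equation*}
\eta^{l+1}_1=\frac{\alpha\gamma_1}{\alpha\gamma_1+c_l\,\bar b^l_1},\qquad
\eta^{l+1}_{j+1}=\frac{\eta^l_j\,b_j}{\bar b^l_j}.
\end{equation*}
They are non-decreasing in $\eta^l$ and non-increasing in $c_l$.
By induction on $l$, all hazard rates are non-increasing in all the parameters.
Since $\sigma_l^2=\alpha\gamma_1/\eta^l_1$, this proves (i).

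(ii) A first step with parameter $0$ reproduces the initial condition. Hence, by (i),
\begin{equation*}
\Sigma_{l+1}(c_0,\dots,c_l)\geq\Sigma_{l+1}(0,c_0,\dots,c_{l-1})=\Sigma_l(c_0,\dots,c_{l-1}).
\end{equation*}

(iii) We have $\Delta^l_A\leq p_A^2(\alpha+c)$, so $\sigma_l$ increases to a finite limit $\sigma$.
The recurrence for $\Delta_A^l$ is affine, with a coefficient that tends to $cp_A^2/\sigma^2\leq cp^2/\sigma^2$.
If $cp^2\geq\sigma^2$, the increments of $\Delta^l_\emptyset$ would have lower limit at least $\alpha p^2$,
contradicting boundedness.
So $cp^2<\sigma^2$, and $\Delta^l_A\to\alpha p_A^2\sigma^2/(\sigma^2-cp_A^2)$.
Summing over $A$ by dominated convergence gives Eq.~(\ref{eq:sigmabar}).
The solution is unique because the sum is strictly decreasing in $\sigma$.
\end{proof}

We return to the full recurrence. With $y^l_A=|m^l_A|/\sigma_l$, it reads
\begin{equation*}
c_l=\Big[\sum_Ap_Af'(y^l_A)\Big]^2,\qquad
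\sigma_{l+1}=\Sigma_{l+1}(c_0,\dots,c_l),\qquad
y^{l+1}_A=\frac{p_Af(y^l_A)}{\sigma_{l+1}} .
\end{equation*}
Note that $c_l\leq2/\pi$, and that $c_l$ is non-increasing in each $y^l_A$.
All admissible inputs have the same $\sigma_0$, and a training pattern has the largest $y^0$ in every component.
By Lemma~\ref{lem:mono}(i) and induction, it has the largest $y^l$ and the smallest $\sigma_l$ at every layer.
Since $|m^{l+1}_A|=p_Af(y^l_A)$, this proves the comparison statement of the theorem.

From now on the input is a training pattern, so $y^0_A=p_A/\sigma_0$.
As $\sigma_1\geq\sigma_0$, we have $y^1\leq y^0$.
If $y^0\geq\dots\geq y^l$ with $l\geq1$, then $c_0\leq\dots\leq c_l$.
Lemma~\ref{lem:mono}(ii) gives $\sigma_{l+1}\geq\sigma_l$, and hence $y^{l+1}\leq y^l$.
Thus $y^l$ decreases, $c_l$ increases to a limit $c_\infty$,
and $\sigma_l$ increases to $\bar\sigma(c_\infty)$, which we write as $s(x_\infty)$.

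For any $x$, put
\begin{equation*}
Y_A(x)=Y\big(e^{x-a(A)}\big),\qquad
c(x)=\Big[\sum_Ap_Af'\big(Y_A(x)\big)\Big]^2=\frac{s(x)^2G(x)^2}{p^2}.
\end{equation*}
Substituting $c(x)$ in Eq.~(\ref{eq:sigmabar}) and comparing with Eq.~(\ref{eq:alphahat}), we find
\begin{equation}\label{eq:equiv}
\hat\alpha(x)\geq\alpha\iff\bar\sigma\big(c(x)\big)\leq s(x).
\end{equation}
Moreover, $Y_A(x)=p_Af(Y_A(x))/s(x)\leq p_A/s(x)$. Induction on $j$ then shows that
\begin{equation}\label{eq:barrier}
\sigma_0,\dots,\sigma_l\leq s(x)
\quad\Longrightarrow\quad
y^j_A\geq Y_A(x)\ \text{ and }\ c_j\leq c(x)\quad\text{for all } A \text{ and all } j\leq l .
\end{equation}

Apply this first with $x=x_\infty$.
The limit of $y^l_A$ is a fixed point of $y\mapsto p_Af(y)/s(x_\infty)$,
and it is at least the largest fixed point $Y_A(x_\infty)$. So the two are equal.
By dominated convergence $c_\infty=c(x_\infty)$, and Eq.~(\ref{eq:equiv}) gives $\hat\alpha(x_\infty)\geq\alpha$.

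Finally, let $x$ be any point with $\hat\alpha(x)\geq\alpha$.
By Lemma~\ref{lem:mono}(ii) and (iii) and Eq.~(\ref{eq:equiv}),
\begin{equation*}
\Sigma_l\big(c(x),\dots,c(x)\big)\leq\bar\sigma\big(c(x)\big)\leq s(x)\qquad\text{for all } l\geq0 .
\end{equation*}
In particular $\sigma_0\leq s(x)$.
If $\sigma_0,\dots,\sigma_l\leq s(x)$, then Eq.~(\ref{eq:barrier}) and Lemma~\ref{lem:mono}(i)
give $\sigma_{l+1}\leq s(x)$.
Hence $s(x_\infty)\leq s(x)$, that is, $x_\infty\geq x$.
So $x_\infty$ is the largest point with $\hat\alpha\geq\alpha$, which completes the proof.

\end{document}
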